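\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE \textbf{A short proof of the convergence rates for convolutional image classifiers with cross-entropy loss under the hierarchical max-pooling model}\par}
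\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Convolutional neural networks (CNNs) for image classification are usually fitted with the cross-entropy loss. Kohler and Langer showed that the resulting classifier converges at a rate free of the image dimension if the a posteriori probability follows a hierarchical max-pooling model. We give a short proof of their theorem, for the same estimator and with the same rates, including the logarithmic factors. Comparing the estimator with the best bounded predictor removes the singularities of the logit from the analysis. The approximating network is written as a program built from three simple routines, and dominated convergence takes care of its discontinuities. No result on neural networks is quoted: the only external tools are the Vapnik--Chervonenkis inequality and Warren's bound on sign patterns of polynomials.
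\end{abstract}

\section{Introduction}
Deep convolutional neural networks (CNNs) classify images well although the number of pixels is large. One explanation is that the a posteriori probability has a structure which such networks can exploit. \cite{KKW22} formalised this in the \textit{hierarchical max-pooling model} and obtained dimension-free rates for CNNs fitted by least squares. \cite{KL20} proved dimension-free rates in this model for the \textit{cross-entropy} loss, which is the loss used in practice.

Their proof has many components. The population minimiser of the loss is the unbounded logit of the a posteriori probability, so a network for the logit is constructed and analysed separately near $0$, near $1$ and in between. The two parts of the theorem use different comparison inequalities: that of \cite{Z04}, and a new one combined with a lemma of \cite{KOK21}. The hardest steps are imported. These are the approximation theorem for very deep networks of \cite{KL21} and three lemmas of \cite{KKW22}, on error propagation, on embedding the hierarchy into a CNN, and on covering numbers.

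Later work on the cross-entropy loss deals with other estimators. \cite{ZSZ23} obtained nearly optimal rates for fully connected networks under a compositional assumption which allows maxima, using a new oracle inequality and a sharp approximation of the logarithm. \cite{YT24} measured the error in Hellinger distance, \cite{YFZ24} studied a different class of CNNs, and \cite{KKS24} analysed over-parametrised CNNs trained by stochastic gradient descent. We are not aware of a second proof of the theorem of \cite{KL20}.

Several devices used below are known. The truncated logit appears in \cite{SJLH21}, and \cite{AMMZ22} prove comparison inequalities relative to the best bounded prediction. Our Lemma \ref{le1} b) is a simple inequality of this kind, proved in the manner of \cite{Z04} and \cite{BJM06}. Storing a row of a table in the digits of one weight, and imitating threshold gates by large weights, go back to \cite{KS97} and \cite{BMM98}. The latter paper is also the source of the counting argument in Lemma \ref{le4}. \cite{Y18} applied this \textit{bit extraction} to approximation, and \cite{YZ20}, \cite{LSYZ21} and \cite{KL21} combined it with Taylor polynomials. Closest to our Lemma \ref{le3} are \cite{KCLS25}, who obtain the same order of approximation, up to logarithms, with Heaviside and linear neurons. Register machines are used to describe ReLU networks in, e.g., \cite{HPY26}. For the imitation of fully connected networks by CNNs see \cite{OS19} and \cite{PV20}.

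In this paper we prove the theorem of \cite{KL20} without any of the components listed in the second paragraph. Three observations make the proof short.
\begin{enumerate}
\item It suffices to compete with the best \textit{bounded} predictor. The conditional risk is affine in the a posteriori probability, so the analysis of the logit reduces to one line, and a single comparison inequality gives both rates.
\item Only the \textit{infimum} of the risk over the class matters, and the weights are unrestricted. We may therefore use exact if-then instructions and pass to a pointwise limit. Partitions of unity, exceptional regions near cell boundaries and approximate multiplication networks are not needed.
\item The stated rates leave room for a logarithm in the depth. So the rounded Taylor coefficients can simply be listed in a table, with no recursive encoding between neighbouring cells.
\end{enumerate}
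In addition, the convolutions are used only to bring the pixels of a window to one position, which makes the particular sequence of filter sizes irrelevant.

\section{Problem Setting}
\subsection{Image classification}
Let $\X=[0,1]^{d_1\times d_2}$ be the set of grey scale images with pixel set $D=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$. Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed in $\X\times\{-1,1\}$, with \textit{a posteriori probability} $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$. Put $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise, and let $\varphi(t)=\log(1+e^{-t})$. For measurable $f:\X\to\R$ define
\[
\E(f)=\PROB\{\sgn f(\bX)\neq Y\},\qquad
\E^\varphi(f)=\EXP\,\varphi(Yf(\bX)),\qquad
\E_n^\varphi(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(\bX_i)),
\]
and write $\E(f,g)=\E(f)-\E(g)$ and $\E^\varphi(f,g)=\E^\varphi(f)-\E^\varphi(g)$. Let $f^*=2\eta-1$. Given $\bX$, a prediction $s\in\{-1,1\}$ is wrong with probability $(1-sf^*(\bX))/2$. Hence $f^*$ minimises $\E$, and the \textit{excess risk} of $f$ is
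\begin{equation}
\label{excess}
\E(f,f^*)=\EXP\big\{|f^*(\bX)|\cdot\mathds{1}\{\sgn f(\bX)\neq\sgn f^*(\bX)\}\big\}.
\end{equation}
Similarly $\E^\varphi(f)=\EXP\,R(\eta(\bX),f(\bX))$, where
\begin{equation}
\label{R}
R(u,t)=u\,\varphi(t)+(1-u)\,\varphi(-t)=\log 2+\log\cosh\frac t2-\Big(u-\frac12\Big)t .
\end{equation}
Given $\beta\geq1$, let
\[
\lambda(u)=\argmin_{|t|\leq\beta}R(u,t)\quad(u\in[0,1])
\qquad\text{and}\qquad f_\beta=\lambda\circ\eta .
\]
Thus $\lambda(u)$ is $\log(u/(1-u))$ truncated at $\pm\beta$. Our first lemma relates $f_\beta$ to approximation of $\eta$ and to classification.

\begin{lemma}
\label{le1}
Let $\beta\geq1$.\\
\textbf{a)} Every measurable $\tilde\eta:\X\to[0,1]$ satisfies
\[
\E^\varphi(\lambda\circ\tilde\eta,f_\beta)\leq2\beta\cdot\|\tilde\eta-\eta\|_\infty .
\]
\textbf{b)} Every measurable $f:\X\to[-\beta,\beta]$ satisfies, for all $\delta>0$,
\[
\E(f,f^*)\leq\delta\cdot\PROB\{|f^*(\bX)|\leq\delta\}+\frac3\delta\cdot\E^\varphi(f,f_\beta).
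\]
\end{lemma}

Both parts are read off from \eqref{R}. The proofs of this and all later statements are given in the appendix.

\subsection{Hierarchical max-pooling model}
We recall the model of \cite{KKW22}. Each square window of the image receives a score, obtained by repeatedly merging the scores of four quadrants, and $\eta$ is the largest score.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $0<s\leq1$. We call $g:\R^4\to\R$ \textbf{$(p,C)$-smooth} if its partial derivatives $\partial^{\balpha}g$ of order $q$ exist and $|\partial^{\balpha}g(\bx)-\partial^{\balpha}g(\bz)|\leq C\|\bx-\bz\|^s$ for all of them and all $\bx,\bz\in\R^4$.
\end{definition}

\begin{definition}
The only hierarchical model of level $0$ is the identity on $[0,1]$. For $l\geq1$, a function $h:[0,1]^{2^l\times2^l}\to[0,1]$ is a \textbf{$(p,C)$-smooth hierarchical model of level $l$} if
\[
h(\bw)=g\big(h_1(\bw_1),h_2(\bw_2),h_3(\bw_3),h_4(\bw_4)\big),
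\]
where $\bw_1,\dots,\bw_4$ are the four quadrants of $\bw$, the functions $h_1,\dots,h_4$ are such models of level $l-1$, and $g:\R^4\to[0,1]$ is $(p,C)$-smooth.
\end{definition}

We call the $(4^l-1)/3$ functions $g$ in this recursion the \textit{components} of $h$. For $(i,j)\in D$ let $\bx^{i,j}=(x_{i+a,j+b})_{0\leq a,b<2^l}$ be the window at $(i,j)$, where pixels outside $D$ are read as zero. Put $\chi_{i,j}=1$ if the window lies inside the image, that is, if $(i+2^l-1,j+2^l-1)\in D$, and $\chi_{i,j}=0$ otherwise.

\begin{definition}
\label{de3}
Let $l\in\N$ with $2^l\leq\min\{d_1,d_2\}$. The function $\eta$ satisfies a \textbf{$(p,C)$-smooth hierarchical max-pooling model of level $l$} if, for some $(p,C)$-smooth hierarchical model $h$ of level $l$,
\[
\eta(\bx)=\max_{(i,j)\in D:\ \chi_{i,j}=1}h(\bx^{i,j})\qquad(\bx\in\X).
\]
\end{definition}

\subsection{Convolutional neural networks}
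Let $\sigma(t)=\max\{t,0\}$, applied componentwise to vectors. The convolutional part of the network has $L_n^{(1)}$ layers with $c_4$ channels each and filter sizes $M_1,\dots,M_{L_n^{(1)}}$. Layer $0$ has the image as its only channel. Channel $k$ of layer $s$ is
\begin{equation}
\label{conv}
C^{s,k}_{i,j}=\sigma\Big(\sum_{k'}\ \sum_{a,b=0}^{M_s-1}w^{s,k,k'}_{a,b}\cdot C^{s-1,k'}_{i+a,j+b}+w^{s,k}\Big)\qquad((i,j)\in D),
\end{equation}
where all channels are zero outside $D$ (zero-padding). Global max-pooling returns the largest entry of each channel of the last layer. These $c_4$ numbers are fed into a fully connected network with $L_n^{(2)}$ hidden layers of $c_5$ neurons each. Every hidden layer is an affine map followed by $\sigma$, and the output is a linear function of the last hidden layer. All weights are arbitrary real numbers.

Let $\F_n$ be the set of functions $f$ of this form with $\|f\|_\infty\leq\beta_n=c_1\log n$. The estimator is
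\begin{equation}
\label{est}
\hat f_n\in\argmin_{f\in\F_n}\E_n^\varphi(f).
\end{equation}
Like \cite{KL20}, we take the existence of a measurable minimiser as part of the setting.

\begin{remark}
The bias $w^{s,k}$ in \eqref{conv} is not displayed in the revised version of \cite{KL20}. It is explicit in formula (2) of their first version and in \cite{KKW22}. Lemma 7 of the revised version also requires it, because convolutional layers without bias map the zero image to zero. We therefore regard it as part of the definition.
\end{remark}

\section{Main Result}
We work under the two assumptions of \cite{KL20}. The first describes the structure of $\eta$.

\begin{ass}
\label{ass1}
For some $p\geq1$, $C>0$ and $l\in\N$, the function $\eta$ satisfies a $(p,C)$-smooth hierarchical max-pooling model of level $l$.
\end{ass}

The second, needed only for the faster rate, says that most images leave little doubt about their label.

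\begin{ass}
\label{ass2}
The function $f_\varphi^*=\log(\eta/(1-\eta))$, with values in $[-\infty,\infty]$, satisfies
\[
\PROB\Big\{|f_\varphi^*(\bX)|>\frac12\log n\Big\}\geq1-\frac1{\sqrt n}.
\]
\end{ass}

\begin{theorem}[\citealp{KL20}]
\label{th1}
Let Assumption \ref{ass1} hold, let $c_1,c_2,c_3>0$, and take
\[
L_n^{(1)}=\frac{4^l-1}{3}\cdot\lceil c_3\cdot n^{2/(2p+4)}\rceil+l,\qquad
L_n^{(2)}=\lceil c_2\cdot n^{1/4}\rceil,\qquad
M_s\in\{2,\dots,2^l\}.
\]
Let $c_4$ be sufficiently large in terms of $p$ and $l$, let $c_5\geq8$, and define $\hat f_n$ by \eqref{est}. Then there are constants $c_6,c_7$, independent of $n$ and of the distribution of $\bX$, such that the following holds for all $n>1$.

\noindent\textbf{a)}
\[
\EXP\{\E(\hat f_n,f^*)\}\leq c_6\cdot(\log n)\cdot n^{-\min\{\frac p{4p+8},\frac18\}}.
\]
\textbf{b)} Under the additional Assumption \ref{ass2},
\[
\EXP\{\E(\hat f_n,f^*)\}\leq c_7\cdot(\log n)^2\cdot n^{-\min\{\frac p{2p+4},\frac14\}}.
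\]
\end{theorem}

\begin{remark}
\cite{KL20} take $c_2,\dots,c_5$ sufficiently large and $M_s=2^{\pi(s)}$ for a specific function $\pi$ with values in $\{1,\dots,l\}$. Their Theorem 1 is therefore contained in the statement above. Our proof needs no lower bound on $c_1$, $c_2$ or $c_3$. The image size enters $c_6$ and $c_7$ only through a factor of at most $\sqrt{\log(d_1d_2)}$.
\end{remark}

\noindent\textbf{On the proof.}
From now on the architecture is that of Theorem \ref{th1}, and $\beta=\beta_n$. We write $A\lesssim B$ if $A\leq cB$ for a constant $c$ depending only on $p$, $C$, $l$, the components of $h$, and $c_1,\dots,c_5$. The meaning of ``large $n$'' may depend on the same quantities. Since $\E_n^\varphi(\hat f_n)\leq\E_n^\varphi(f)$ for all $f\in\F_n$,
\begin{equation}
\label{erm}
\E^\varphi(\hat f_n,f_\beta)\leq\inf_{f\in\F_n}\E^\varphi(f,f_\beta)+2\sup_{f\in\F_n}|\E^\varphi(f)-\E_n^\varphi(f)|.
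\end{equation}
The next two sections bound these two terms. Lemma \ref{le1} b), with two choices of $\delta$, then gives the two parts of the theorem.

\section{Approximation error}
We describe the approximating functions by programs.

\begin{definition}
A \textbf{program} with $r$ registers and length $T$ acts on a state $\bz\in\R^r$ by executing, in order, $T$ instructions of the form
\[
\text{if }\ a(\bz)\geq0\ \text{ then }\ \bz\leftarrow A(\bz).
\]
Each instruction has its own affine maps $a:\R^r\to\R$ and $A:\R^r\to\R^r$. Initially some registers hold the input and the others are zero. The output is the final content of one designated register.
\end{definition}

Taking $a=0$ gives an unconditional assignment. In particular, one program can call another by copying the arguments to fresh registers. A program may compute a discontinuous function, but networks of a fixed size reproduce it in the limit.

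\begin{lemma}
\label{le2}
Let $F$ be computed by a program with $r$ registers and length $T$. There are fully connected networks $F_\kappa$ $(\kappa\in\N)$ with $2T$ hidden layers of $4r$ neurons such that, for each fixed input $\bx$, we have $F_\kappa(\bx)=F(\bx)$ for all sufficiently large $\kappa$.
\end{lemma}

To approximate a smooth function of four variables we use its Taylor polynomials on a grid of mesh $1/N$. Their rounded coefficients form tables with about $N^2$ rows and $N^2$ columns. A program can pick a row, stored as one real number, and then read its digits. This gives the following.

\begin{lemma}
\label{le3}
Let $g$ be a component of $h$ and let $N\geq2$ be an integer. There is a program of length $\lesssim N^2\log N$, whose number of registers depends only on $p$, which computes a function $\bar g:[0,1]^4\to[0,1]$ with
\[
\sup_{\bx\in[0,1]^4}|\bar g(\bx)-g(\bx)|\lesssim N^{-p}.
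\]
\end{lemma}

The convolutional layers run these programs on all windows simultaneously. The fully connected layers round the pooled value and look up $\lambda$ in a list. Lemma \ref{le1} a) then bounds the risk.

\begin{theorem}
\label{th2}
Under Assumption \ref{ass1} we have, for large $n$,
\[
\inf_{f\in\F_n}\E^\varphi(f,f_\beta)\lesssim\beta_n\cdot\Bigg(\bigg(\frac{\log L_n^{(1)}}{L_n^{(1)}}\bigg)^{p/2}+\frac1{L_n^{(2)}}\Bigg).
\]
\end{theorem}

This intermediate bound has more logarithms than Theorem 2 of \cite{KL20}, but they cost nothing in Theorem \ref{th1}.

\section{Generalisation error}
The second term in \eqref{erm} is handled by two classical facts.

\medskip
\noindent\textit{The Vapnik--Chervonenkis inequality} (see Theorem 3.1 in \citealp{DL01}). Let $\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$. If a countable class $\mathcal A$ of measurable sets cuts out at most $S$ different subsets of any $n$ points, then
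\begin{equation}
\label{vc}
\EXP\Big\{\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\Big\}\leq3\sqrt{\frac{\log(2S)}n}.
\end{equation}

\noindent\textit{Warren's bound} (\citealp{W68}; see Theorem 8.3 in \citealp{AB99}). If $P_1,\dots,P_m$ are polynomials on $\R^W$ of degree at most $d$, where $m,d,W\geq1$, then
\begin{equation}
\label{warren}
\#\big\{(\sgn P_1(\theta),\dots,\sgn P_m(\theta)):\theta\in\R^W\big\}\leq(4emd)^W .
\end{equation}
For $m\geq W$ this is a weakening of the usual bound $2(2emd/W)^W$, and for $m<W$ it is trivial.

\medskip
Writing the loss as an integral of indicator functions lets us apply these facts directly, without covering numbers.

\begin{lemma}
\label{le4}
With $L=L_n^{(1)}+L_n^{(2)}$ we have
\[
\EXP\Big\{\sup_{f\in\F_n}|\E^\varphi(f)-\E_n^\varphi(f)|\Big\}\lesssim\beta_n\cdot L\cdot\sqrt{\frac{\log(nd_1d_2)}n}.
\]
\end{lemma}

\appendix
\section{FURTHER PROOFS}

\subsection{Proofs of Section 2}

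\noindent\textbf{Proof of Lemma \ref{le1}.}
\textbf{a)} By \eqref{R}, $R(u,t)=R(v,t)+(v-u)t$. Hence, for $u,v\in[0,1]$,
\[
R(u,\lambda(v))-R(u,\lambda(u))
=\underbrace{R(v,\lambda(v))-R(v,\lambda(u))}_{\leq0}+(v-u)(\lambda(v)-\lambda(u))\leq2\beta|v-u| .
\]
Put $u=\eta(\bX)$ and $v=\tilde\eta(\bX)$ and take expectations.

\noindent\textbf{b)} Let $u\in[0,1]$, $z=2u-1$ and $|t|\leq\beta$. Since $|z|\leq\beta$ and $\log\cosh x\leq x^2/2$,
\[
R(u,\lambda(u))\leq R(u,z)\leq\log2+\frac{z^2}8-\frac{z^2}2\leq\log2-\frac{z^2}3 .
\]
If $\sgn t\neq\sgn z$, then $zt\leq0$, and so $R(u,t)\geq\log2$. In any case $R(u,t)\geq R(u,\lambda(u))$. Together with $|z|\leq\delta\cdot\mathds{1}\{|z|\leq\delta\}+z^2/\delta$ this gives
\[
|z|\cdot\mathds{1}\{\sgn t\neq\sgn z\}\leq\delta\cdot\mathds{1}\{|z|\leq\delta\}+\frac3\delta\big(R(u,t)-R(u,\lambda(u))\big).
\]
Put $u=\eta(\bX)$ and $t=f(\bX)$, take expectations and use \eqref{excess}. \hfill$\Box$

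\subsection{Proofs of Section 3}

\noindent\textbf{Proof of Theorem \ref{th1}.}
The excess risk is at most $1$, so we may assume that $n$ is large. In particular $n\geq9$ and $\beta_n\geq1$. Let $\rho_n=n^{-\min\{p/(2p+4),1/4\}}$. As $L_n^{(1)}$ is of order $n^{1/(p+2)}$ and $L_n^{(2)}$ is of order $n^{1/4}$,
\[
\frac{L_n^{(1)}+L_n^{(2)}}{\sqrt n}+\frac1{L_n^{(2)}}\lesssim\rho_n
\qquad\text{and}\qquad
\bigg(\frac{\log L_n^{(1)}}{L_n^{(1)}}\bigg)^{p/2}\lesssim(\log n)^{p/2}\,n^{-\frac p{2p+4}}\lesssim\rho_n\log n .
\]
The last step holds for $p\leq2$ because $p/2\leq1$, and for $p>2$ because $p/(2p+4)>1/4$. Now \eqref{erm}, Theorem \ref{th2} and Lemma \ref{le4} give $\EXP\{\E^\varphi(\hat f_n,f_\beta)\}\leq c\,(\log n)^2\rho_n$ with $c\lesssim\sqrt{\log(d_1d_2)}$. By Lemma \ref{le1} b),
\[
\EXP\{\E(\hat f_n,f^*)\}\leq\delta\cdot\PROB\{|f^*(\bX)|\leq\delta\}+\frac{3c}\delta\,(\log n)^2\rho_n .
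\]
For a) take $\delta=\sqrt{\rho_n}\,\log n$. For b) take $\delta=1/2$. Since $|f^*|\leq1/2$ implies $|f_\varphi^*|\leq\log3\leq\frac12\log n$, Assumption \ref{ass2} bounds the probability by $n^{-1/2}\leq\rho_n$. \hfill$\Box$

\subsection{Proofs of Section 4}

\noindent\textbf{Proof of Lemma \ref{le2}.}
For a single instruction put $\bv=A(\bz)-\bz$ and $\tau=\sigma(-a(\bz))$, and consider the map
\[
\bz\mapsto\sigma(\bz)-\sigma(-\bz)+\sigma(\bv-\kappa\tau\mathbf 1)-\sigma(-\bv-\kappa\tau\mathbf 1),\qquad\mathbf 1=(1,\dots,1).
\]
It is computed by two hidden layers, the first holding $\sigma(\bz),\sigma(-\bz),\tau$ and the second the $4r$ neurons displayed. If $a(\bz)\geq0$, then $\tau=0$ and the value is $A(\bz)$. If $a(\bz)<0$, then $\tau>0$ and the value is $\bz$ as soon as $\kappa\tau\geq\|\bv\|_\infty$. Compose these $T$ maps, absorbing each linear output into the next layer, and read the output register. For a fixed input the program passes through finitely many states, so only finitely many lower bounds on $\kappa$ arise. \hfill$\Box$

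\bigskip
\noindent\textbf{Proof of Lemma \ref{le3}.}
We use three routines, each with a fixed number of registers. A loop stands for the list of its instructions, and $y$ is initially zero.

\medskip
\noindent\textit{(A) List.} For given reals $w_0,\dots,w_{K-1}$ and input $u\in[0,K)$, the loop
\[
\text{for }k=0,\dots,K-1:\qquad\text{if }u\geq k\text{ then }y\leftarrow w_k
\]
computes $y=w_{\lfloor u\rfloor}$ with $K$ instructions.

\medskip
\noindent\textit{(B) Floor and product.} For inputs $u\in[0,2^m)$ and $v\in\R$, the loop
\[
\text{for }k=m-1,\dots,0:\qquad\text{if }u\geq2^k\text{ then }(u,y)\leftarrow(u-2^k,\ y+2^kv)
\]
removes the binary digits of the integer part one by one. It thus computes $(u,v)\mapsto\lfloor u\rfloor\cdot v$ with $m$ instructions.

\medskip
\noindent\textit{(C) Table.} For given integers $w_{i,j}\in[0,2^m)$, $0\leq i,j<K$, the map $(i,j)\mapsto w_{i,j}$ is computed with $\lesssim Km$ instructions. Indeed, use (A) with input $i$ to set $y=\sum_{k=0}^{K-1}w_{i,k}2^{mk}$, and then run
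\[
\text{for }k=1,\dots,K-1:\qquad\text{if }j\geq k\text{ then }y\leftarrow2^{-m}y .
\]
Now $w_{i,j}=\lfloor y\rfloor-2^m\lfloor2^{-m}y\rfloor$ and $0\leq y<2^{Km}$, so two calls of (B) with $v=1$, each of length $Km$, finish the computation.

\medskip
Write $[u]=N^{-p}\lfloor N^pu\rfloor$. For $\bx\in[0,1]^4$ let $\bk=\lfloor N\bx\rfloor\in\{0,\dots,N\}^4$, let $\xi_\nu=x_\nu-k_\nu/N\in[0,1/N)$, and set
\[
P(\bx)=\sum_{\|\balpha\|_1\leq q}\Big[\frac{\partial^{\balpha}g(\bk/N)}{\balpha!}\Big]\cdot\prod_{\nu=1}^4[\xi_\nu]^{\alpha_\nu}.
\]
Without the brackets this is the Taylor polynomial of $g$ at $\bk/N$, which differs from $g(\bx)$ by $\lesssim N^{-p}$. All factors are bounded, because the derivatives of $g$ up to order $q$ are continuous on $[0,1]^4$, and each bracket changes a factor by at most $N^{-p}$. Hence $|P(\bx)-g(\bx)|\lesssim N^{-p}$. The same bound holds for $\bar g=\min\{1,\max\{0,P\}\}$, since $g$ takes values in $[0,1]$.

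To compute $\bar g$, first find $\bk$ by four calls of (B), each of length $\lesssim\log N$. For each $\balpha$, the integers $\lfloor N^p\partial^{\balpha}g(\bk/N)/\balpha!\rfloor$ lie, after adding a common integer, in $[0,2^m)$ with $m\lesssim\log N$. Look up the required one by (C), with $K=(N+1)^2$, $i=k_1+(N+1)k_2$ and $j=k_3+(N+1)k_4$. This takes $\lesssim N^2\log N$ instructions. Each multiplication by $[\xi_\nu]$ is a call of (B) with $u=N^p\xi_\nu$, of length $\lesssim\log N$, followed by a rescaling. Finally, one instruction adds the terms and two truncate the sum to $[0,1]$. The number of calls, and with it the number of registers, depends only on $p$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th2}.}
\textit{The target.} Let $\bar h$ arise from $h$ by replacing each component $g$ by the function $\bar g$ of Lemma \ref{le3}, with $N$ chosen below. As $p\geq1$, each $g$ is Lipschitz on $[0,1]^4$, so $|\bar g(\bar\bz)-g(\bz)|\lesssim N^{-p}+\|\bar\bz-\bz\|_\infty$ for $\bz,\bar\bz\in[0,1]^4$. Induction over the $l$ levels gives $\|\bar h-h\|_\infty\lesssim N^{-p}$. Since $\bar h\geq0$, it follows that
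\[
\bar\eta(\bx)=\max_{(i,j)\in D}\chi_{i,j}\cdot\bar h(\bx^{i,j})\in[0,1]
\qquad\text{satisfies}\qquad\|\bar\eta-\eta\|_\infty\lesssim N^{-p}.
\]
Run the programs for the components one after another, with final output $y$, and append the instruction ``if $\chi\leq0$ then $y\leftarrow0$''. This program computes $F(\bw,\chi)=\chi\cdot\bar h(\bw)$ for $\chi\in\{0,1\}$. Its length is $T\lesssim N^2\log N$, and its number $r\geq4^l+1$ of registers depends only on $p$ and $l$. Let $c_4\geq4r$, and let $F_\kappa$ be the networks given by Lemma \ref{le2}.

\medskip
\noindent\textit{The convolutional part.} Let the first layer create $4^l$ copies of the image and, by its bias, one channel equal to $1$ on $D$. Since $M_s\geq2$, any later layer can replace a nonnegative channel $(C_{i,j})$ by $(C_{i+a,j+b})$, with $(a,b)\in\{0,1\}^2$ chosen separately for each channel. Use $2^l-1$ such layers to shift the copies by the $4^l$ vectors in $\{0,\dots,2^l-1\}^2$ and the constant channel by $(2^l-1,2^l-1)$. Because of the zero-padding, the channels at position $(i,j)$ now hold exactly $(\bx^{i,j},\chi_{i,j})$.

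A convolutional layer whose filters vanish except at $(a,b)=(0,0)$ applies the same fully connected layer at every position. So after $2T+1$ further layers the first channel holds $\sigma(F_\kappa(\bx^{i,j},\chi_{i,j}))$. We have used $2^l+2T+1\leq cN^2\log N$ layers, for some constant $c\geq1$. For large $n$ the choice
\[
N=\Big\lfloor\big(L_n^{(1)}/(c\log L_n^{(1)})\big)^{1/2}\Big\rfloor
\]
gives $N\geq2$ and $cN^2\log N\leq L_n^{(1)}$. The remaining layers copy the first channel, and unused channels are set to zero. As $D$ is finite, for each fixed $\bx$ the pooled first channel equals $\bar\eta(\bx)$ for all large $\kappa$.

\medskip
\noindent\textit{The fully connected part.} Let $K=\lfloor(L_n^{(2)}-3)/2\rfloor$, which is positive for large $n$. The program
\[
\text{for }k=0,\dots,K:\qquad\text{if }Ku\geq k\text{ then }y\leftarrow\lambda(k/K)
\]
has two registers and computes $\lambda(\lfloor Ku\rfloor/K)$ for $u\in[0,1]$. Apply its $\kappa$-th network from Lemma \ref{le2} to the pooled first channel, and truncate the result to $[-\beta,\beta]$ by
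\[
t\mapsto\sigma(t)-\sigma(t-\beta)-\sigma(-t)+\sigma(-t-\beta).
\]
This takes $2K+3\leq L_n^{(2)}$ hidden layers of at most $8$ neurons. A remaining layer, if there is one, copies the last four neurons.

\medskip
\noindent\textit{The limit.} We have built functions $f_\kappa\in\F_n$ which converge at every $\bx\in\X$ to $\lambda(\tilde\eta(\bx))$, where $\tilde\eta=\lfloor K\bar\eta\rfloor/K$. They are bounded by $\beta$, so dominated convergence and Lemma \ref{le1} a) yield
\[
\inf_{f\in\F_n}\E^\varphi(f,f_\beta)\leq\lim_{\kappa\to\infty}\E^\varphi(f_\kappa,f_\beta)=\E^\varphi(\lambda\circ\tilde\eta,f_\beta)\leq2\beta\|\tilde\eta-\eta\|_\infty\lesssim\beta\Big(N^{-p}+\frac1K\Big).
\]
Inserting the values of $N$ and $K$ completes the proof. \hfill$\Box$

\subsection{Proofs of Section 5}

\noindent\textbf{Proof of Lemma \ref{le4}.}
Both risks are continuous in the supremum norm, and the continuous functions on $\X$ form a separable space. We may therefore replace $\F_n$ by a countable dense subset. Let $\mu$ be the law of $(\bX,Y)$ and put $A_{f,t}=\{(\bx,y):t-yf(\bx)>0\}$. For $|z|\leq\beta$,
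\[
\varphi(z)=\varphi(\beta)+\int_{-\beta}^\beta|\varphi'(t)|\cdot\mathds{1}\{t>z\}\,dt,\qquad|\varphi'|\leq1 .
\]
By Fubini's theorem and \eqref{vc},
\[
\EXP\Big\{\sup_f|\E^\varphi(f)-\E_n^\varphi(f)|\Big\}
\leq\int_{-\beta}^\beta\EXP\Big\{\sup_f|\mu_n(A_{f,t})-\mu(A_{f,t})|\Big\}dt
\leq6\beta\sqrt{\frac{\log(2S)}n},
\]
where $S$ is the largest number of subsets of $n$ points cut out by the sets $A_{f,t}$ for a fixed $t$. It remains to show that $\log S\lesssim L^2\log(nd_1d_2)$.

Fix $t$ and points $(\bx_1,y_1),\dots,(\bx_n,y_n)$. Widths and filter sizes are bounded and the filters are shared between positions, so the network has $W\lesssim L$ weights. Evaluate it at the $n$ points in $L+2$ stages, recording at each stage the signs of the following quantities:
\begin{itemize}
\item for each of the $L$ layers, all arguments of $\sigma$;
\item for the pooling, the differences of all ordered pairs of entries of the same channel;
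\item at the end, the numbers $t-y_if(\bx_i)$.
\end{itemize}
Each stage records at most $m\lesssim n(d_1d_2)^2$ signs. Consider the set of weight vectors which produce given signs in all earlier stages. On this set each earlier $\sigma$ is either always the identity or always zero, and each earlier maximum is attained at a fixed position. The quantities of the current stage thus agree there with polynomials in the weights of degree at most $L+1$. By \eqref{warren}, each stage multiplies the number of possible records by at most $(4em(L+1))^W$. The last stage determines which of the points lie in $A_{f,t}$. Since $L\lesssim n$, we obtain
\[
\log S\leq(L+2)\cdot W\cdot\log\big(4em(L+1)\big)\lesssim L^2\log(nd_1d_2).
\]
\hfill$\Box$

\end{document}
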